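# ON THE NORMAL APPROXIMATION OF THE DATA OF A LARGE RANDOM LINEAR PROGRAM

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Consider the linear program

$$\mu^*=\max c'x,\qquad Ax=b,\quad x\ge 0, \tag{1.1}$$

with $m$ equations and $n$ variables, whose data $\omega=(A,b,c)$ are averages of $N$ observations:

$$\omega=\omega_0+\frac1N(X_1+\dots+X_N). \tag{1.2}$$

Here $\omega_0=(A_0,b_0,c_0)$ is not random. The arrays $X_t$ are independent, have expectation 0, and have all their entries in $[-1,1]$. The entries of one observation may depend on each other in any way. Let $\tilde\omega$ be jointly normal with the same expectation and covariance as $\omega$.

PRÉKOPA [17], continuing work of TINTNER [19] and BABBAR [1], obtained the asymptotic normality of $\mu^*$ when the optimal basis is preserved with high probability and a Taylor remainder is negligible. For dependent data of growing size he had no limit theorem to apply, and he proposed to assume that the data are jointly normal. We ask when this is legitimate, that is, when $\omega$ and $\tilde\omega$ give the optimum nearly the same distribution. We assume nothing about the optimal basis, so this distribution need not itself be normal.

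Some normalization is necessary, since $\mu^*$ can be discontinuous in the data. Let $|\cdot|$ denote the largest absolute value of the entries of an array, $\|\cdot\|_1$ the sum of the absolute values, and $\|\cdot\|_2$ the square root of the sum of the squares. We work with the linear program

$$\mu(\omega)=\max\{c'x-|Ax-b| : x\ge0,\ \|x\|_1\le1\}. \tag{1.3}$$

Its optimum is $\mu^*$ whenever (1.1) has primal and dual optimal solutions with $\|x\|_1,\|y\|_1\le1$. Other bounds are reduced to these by scaling. Write $W(\xi,\zeta)$ for the supremum of $|\mathbb E\varphi(\xi)-\mathbb E\varphi(\zeta)|$ over the 1-Lipschitz functions $\varphi$, and put

$$\mathcal E_N(A_0)=\sup\ \sqrt N\,W\big(\mu(\omega),\mu(\tilde\omega)\big).$$

The supremum is over all $b_0,c_0$ and all admissible distributions of the $X_t$.

We shall find that $\mathcal E_N$ is governed by one characteristic of the expected technology matrix. For probability vectors $p,q$, let $s_j$ be the singular values of the matrix with entries $\sqrt{p_i}\,a^{(0)}_{ik}\sqrt{q_k}$, and define

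$$\theta_N(A_0)^2=\max_{p,q}\sum_j\min\Big(\frac1N,\ s_j^2\Big). \tag{1.4}$$

Throughout, $r=\min(m,n)$, $\ell=\log(3mnN)$, and $C$ is an absolute constant which may change from line to line. Our main result is that, for every matrix with $|A_0|=1$,

$$\frac{\theta_N(A_0)^3}{C\sqrt\ell}\ \le\ \mathcal E_N(A_0)\ \le\ C\ell\,\theta_N(A_0)^{1/3}. \tag{1.5}$$

Thus, up to powers and logarithms, the smallness of $\theta_N$ is necessary and sufficient for the normal model to be valid. If $A_0$ has a bounded number of nonzero entries in each column, a number of observations polynomial in $\log(mn)$ is enough. For the worst matrix of a given size we prove

$$\frac1{40}\min\Big(1,\sqrt{r/N}\Big)\ \le\ \sup_{|A_0|\le1}\mathcal E_N(A_0)\ \le\ C\Big(\frac{r\ell^3}{N}\Big)^{1/4}. \tag{1.6}$$

The critical sample size is therefore $\min(m,n)$, apart from logarithms, although there are more than $mn$ random data. We also obtain confidence limits for $\mu(\omega_0)$ which need no assumption of nondegeneracy.

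Two limitations should be stated. The exponents on the two sides of (1.5) and (1.6) do not agree, so we determine when the approximation holds but not its exact rate. Also, the error is measured in the unit $N^{-1/2}$, and not relative to the dispersion of $\mu$, which may be smaller.

For programs of fixed size, limit laws without a stable basis are known; see SHAPIRO [18] and KLATT, MUNK and ZEMEL [11]. For growing size, the closest result is the theorem of CHERNOZHUKOV, CHETVERIKOV and KATO [5] on the maximum of many dependent sums, which is the value of a game with one row. In that case better rates than ours are known [6]. PECCATI and TURCHI [15] treat the minimum of the row maxima of a matrix, which corresponds to pure strategies. FANG, SANTOS, SHAIKH and TORGOVITSKY [10] allow the number of equations to grow almost as fast as $N$, but with a known matrix $A$. Confidence limits based on feasibility tests are studied in [3]. Games with independent entries are treated in [7], and logistic regression with certain forms of dependence in [13]. A general Euclidean coupling theorem [8], applied to all the data at once, requires $N$ to exceed $(mn)^2$. We know of no earlier criterion such as (1.5).

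In § 2 we estimate the second derivatives of the smoothed value of a game. In § 3 we derive approximation theorems from this estimate. In § 4 we apply them to linear programs and prove the lower bounds.

## 2 The second derivatives of the value of a game

Let $\Delta_n$ be the set of probability vectors with $n$ components, and $D_p$ the diagonal matrix with diagonal $p$. For an $m\times n$ matrix $H$ and $p\in\Delta_m$, $q\in\Delta_n$, put $H_{pq}=D_p^{1/2}HD_q^{1/2}$. Then $\|H_{pq}\|_2\le|H|$. Such weighted matrices are familiar from the dual description of the factorization norm [12].

For a matrix $Q$ with singular values $s_j$ define

$$\nu(Q)=\sum_j\min(1,s_j^2)=\min_B\{\operatorname{rank}B+\|Q-B\|_2^2\}. \tag{2.1}$$

The second equality is the Eckart–Young theorem. It shows that $\nu$ does not increase when $Q$ is multiplied on either side by a matrix of operator norm at most 1. Moreover, for $0<\eta\le1$,

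$$\nu(Q+Y)\le\nu(Q)+\operatorname{rank}Y,\qquad \nu(Q+Y)\le2\nu(Q)+2\|Y\|_2^2,\qquad \nu(Q/\eta)\le\nu(Q)/\eta^2. \tag{2.2}$$

In this notation $N\theta_N(H)^2=\max_{p,q}\nu(\sqrt N H_{pq})$.

The value

$$v(H)=\max_{x\in\Delta_n}\min_{y\in\Delta_m}y'Hx$$

is positively homogeneous, and it is 1-Lipschitz for the norm $|\cdot|$. We smooth it by entropies, in the usual manner [14]. For $\eta>0$ let

$$v_\eta(H)=\max_{x\in\Delta_n}\min_{y\in\Delta_m}\Big\{y'Hx-\eta\sum_kx_k\log x_k+\eta\sum_iy_i\log y_i\Big\}.$$

Then $|v_\eta-v|\le\eta\log(mn)$. The saddle point $(x,y)$ is unique and has positive components. It is characterized by

$$H'y-\eta\log x\in\mathbb R\mathbf 1,\qquad Hx+\eta\log y\in\mathbb R\mathbf 1, \tag{2.3}$$

where $\mathbf 1$ is a vector of ones and functions of vectors are taken componentwise.

We introduce the projections $P_x=I-\sqrt x\sqrt x\,'$ and $P_y=I-\sqrt y\sqrt y\,'$, the matrix $K=P_yH_{yx}P_x$, and the following matrices of order $n+m$:

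$$P=\begin{pmatrix}P_x&0\\0&P_y\end{pmatrix},\quad D=\begin{pmatrix}D_x&0\\0&D_y\end{pmatrix},\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad \mathcal K=\begin{pmatrix}0&K'\\K&0\end{pmatrix}.$$

Let $T$ be the linear map $U\mapsto(U'y,\,Ux)$ on $m\times n$ matrices.

Move $H$ in a direction $U$, and write the corresponding derivative of $(x,y)$ as $D^{1/2}z$. As $x$ and $y$ remain probability vectors, $Pz=z$. Differentiating (2.3) and multiplying by $PD^{1/2}$, we get

$$Mz=PD^{1/2}TU,\qquad M=\eta J-\mathcal K. \tag{2.4}$$

The matrix $M$ commutes with $P$. Since $J\mathcal K+\mathcal KJ=0$, we have $M^2=\eta^2I+\mathcal K^2$, so $M$ is nonsingular. By the implicit function theorem the saddle point is a smooth function of $H$, which justifies the differentiation. The first derivative of $v_\eta$ in the direction $U$ is $y'Ux$. Hence

$$\|\nabla v_\eta\|_1=1,\qquad \nabla^2v_\eta=T'D^{1/2}PM^{-1}PD^{1/2}T. \tag{2.5}$$

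The matrix $M^{-1}$ may have many large eigenvalues. However, it is close to the diagonal matrix $J/\eta$ in the sense that we need. Indeed $M^{-1}-J/\eta=M^{-1}\mathcal KJ/\eta$, and therefore

$$\|M^{-1}-J/\eta\|_2^2=\frac2{\eta^2}\sum_j\frac{s_j(K)^2}{\eta^2+s_j(K)^2}\le\frac2{\eta^2}\,\nu(H_{yx}/\eta). \tag{2.6}$$

Let $\Theta$ be any matrix of order $mn$ with $|\Theta|\le1$. Each component of $TU$ is a convex combination of entries of $U$. The entries $g_{kl}$ of $T\Theta T'$ thus lie in $[-1,1]$. Put $Y=D^{1/2}T\Theta T'D^{1/2}$. Since $\operatorname{tr}D=2$, we have $\|Y\|_2\le2$. The first diagonal block of $PYP$ has trace

$$\sum_kx_kg_{kk}-\sum_{k,l}x_kx_lg_{kl}\in[-2,2],$$

and the same bound holds for the second block. Thus $|\operatorname{tr}(JPYP)|\le4$. By (2.5), (2.6) and the Cauchy–Schwarz inequality,

$$|\operatorname{tr}(\Theta\nabla^2v_\eta)|=|\operatorname{tr}(M^{-1}PYP)|\le\frac4\eta+\frac{2\sqrt2}\eta\,\nu(H_{yx}/\eta)^{1/2}.$$

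Taking the supremum over $\Theta$, we arrive at the basic estimate

$$\|\nabla^2v_\eta(H)\|_1\le\frac1\eta\Big(4+3\max_{p,q}\nu(H_{pq}/\eta)^{1/2}\Big). \tag{2.7}$$

The left side is a sum of $(mn)^2$ absolute values. The right side is at most $7\sqrt r/\eta$, however large the entries of $H$ may be.

## 3 Approximation theorems for random games

We need a central limit theorem which uses no third derivatives. Part (i) of the following lemma is the standard normal interpolation. Part (ii) is related to the Stein kernel bounds of FANG and KOIKE [9]. Its proof uses the idea of martingale embedding, which ELDAN, MIKULINCER and ZHAI [8] applied in high dimension.

**LEMMA** *Let $F$ be a twice continuously differentiable function on $\mathbb R^d$ with bounded gradient and $\|\nabla^2F\|_1\le L$.*

(i) *If $Z_1,Z_2$ are centered normal vectors with covariances $\Sigma_1,\Sigma_2$, then*

$$|\mathbb EF(Z_1)-\mathbb EF(Z_2)|\le\tfrac12L\,|\Sigma_1-\Sigma_2|.$$

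(ii) *Let $X_1,\dots,X_N$ be independent centered vectors with $\mathbb E|X_t|^4\le1$. Let $S=N^{-1/2}\sum X_t$, and let $Z$ be centered normal with the covariance of $S$. Then*

$$|\mathbb EF(S)-\mathbb EF(Z)|\le CL\sqrt{\log(2d)/N}.$$

*Proof.* For (i), take $Z_1,Z_2$ independent. By integration by parts, the derivative of $\mathbb EF(\sqrt uZ_1+\sqrt{1-u}Z_2)$ with respect to $u$ is the expectation of $\frac12\operatorname{tr}((\Sigma_1-\Sigma_2)\nabla^2F)$.

For (ii), we first show how to replace half of the covariance of a sum by a normal vector. Let $Y_t$ be finitely many independent centered vectors, and put $\Lambda=\sum\operatorname{Cov}Y_t$ and $\kappa=\sum\mathbb E|Y_t|^4$. Let $Y_t^*$ be independent copies, and put

$$\bar Y=\tfrac12\sum(Y_t+Y_t^*),\qquad V_t=\tfrac12(Y_t-Y_t^*).$$

Let $G$ be an independent centered normal vector with covariance $\Lambda/2$. We claim that

$$\Big|\mathbb EF\Big(\sum Y_t\Big)-\mathbb EF(\bar Y+G)\Big|\le CL\sqrt{\kappa\log(2d)}. \tag{3.1}$$

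Take standard Brownian motions $B_t$, independent of each other and of the above. Let $\tau_t$ be their exit times from $(-1,1)$. The probability $\pi(s)=\mathbb P(\tau_t>s)$ decreases exponentially, and its integral is 1. Put

$$w_s=\bar Y+\sum_tV_tB_t(\min(s,\tau_t)).$$

The variables $B_t(\tau_t)$ are independent random signs, which choose between $Y_t$ and $Y_t^*$. Hence $w_\infty$ has the distribution of $\sum Y_t$. Define

$$f(s,w)=\mathbb EF\Big(w+\Big(\int_s^\infty\pi\Big)^{1/2}G\Big),\qquad Q_s=\sum_t1_{\{\tau_t>s\}}V_tV_t'.$$

We have $\mathbb EQ_s=\pi(s)\Lambda/2$. Consequently $\partial_sf=-\frac12\operatorname{tr}(\mathbb EQ_s\,\nabla^2f)$, and Itô's formula gives

$$\mathbb EF(w_\infty)-\mathbb EF(\bar Y+G)=\frac12\int_0^\infty\mathbb E\operatorname{tr}\big[(Q_s-\mathbb EQ_s)\nabla^2f(s,w_s)\big]\,ds. \tag{3.2}$$

Here $\|\nabla^2f\|_1\le L$. The terms of $Q_s$ are independent, and $\mathbb E|V_t|^4\le\mathbb E|Y_t|^4$. Symmetrization, followed by the usual bound for the maximum of $d^2$ Rademacher sums, yields

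$$\mathbb E|Q_s-\mathbb EQ_s|\le2\sqrt{2\log(2d^2)}\,\sqrt{\pi(s)\kappa}.$$

As $\sqrt{\pi(s)}$ is integrable, (3.1) follows from (3.2).

Now $\bar Y$ is again a sum of independent centered vectors, with $\Lambda/2$ and $\kappa/8$ in place of $\Lambda$ and $\kappa$. The function $\mathbb EF(\cdot+G)$ satisfies the same hypotheses as $F$. We may therefore repeat the step, beginning with $Y_t=X_t/\sqrt N$ and $\kappa\le1/N$. The errors form a geometric series. After $j$ steps the remaining sum has covariance $2^{-j}\operatorname{Cov}S$, and the normal part has covariance $(1-2^{-j})\operatorname{Cov}S$. Since $F$ is Lipschitz, letting $j\to\infty$ proves (ii). $\square$

Our first theorem extends to games the error bound of CHATTERJEE [4] in the Sudakov–Fernique inequality.

**THEOREM 1** *Let $H_0$ be any $m\times n$ matrix, and let $Z_1,Z_2$ be centered normal matrices with covariances $\Sigma_1,\Sigma_2$. Then*

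$$W\big(v(H_0+Z_1),v(H_0+Z_2)\big)\le6\,r^{1/4}\sqrt{|\Sigma_1-\Sigma_2|\log(3mn)}.$$

*Proof.* For a 1-Lipschitz function $\varphi$ let $\varphi_\eta(u)=\mathbb E\varphi(u+\eta g)$, with $g$ standard normal. Then $|\varphi_\eta-\varphi|\le\eta$, $|\varphi_\eta'|\le1$ and $|\varphi_\eta''|\le1/\eta$. By § 2, the function $\Phi=\varphi_\eta\circ v_\eta$ satisfies

$$|\Phi-\varphi\circ v|\le\eta\log(3mn),\qquad\|\nabla\Phi\|_1\le1,\qquad\|\nabla^2\Phi(H)\|_1\le\frac1\eta\Big(5+3\max_{p,q}\nu(H_{pq}/\eta)^{1/2}\Big). \tag{3.3}$$

The last expression is at most $8\sqrt r/\eta$. By part (i) of the lemma, the distance in question is at most

$$2\eta\log(3mn)+4\sqrt r\,|\Sigma_1-\Sigma_2|/\eta.$$

It remains to minimize over $\eta$. $\square$

We shall see in § 4 that the power $r^{1/4}$ cannot be lowered. For the next theorem put

$$\beta_N(H)=\min\Big\{\Big(\frac{r\ell^3}N\Big)^{1/4},\ \ \ell\big(\theta_N(H)+N^{-1/2}\big)^{1/3}\Big\}.$$

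**THEOREM 2** *Let $H_0$ be any $m\times n$ matrix. Let $X_1,\dots,X_N$ be independent centered matrices with $|X_t|\le1$, and $S=N^{-1/2}\sum X_t$. Let $Z$ be a centered normal matrix whose entries have variances at most 1, and suppose that*

$$|\operatorname{Cov}Z-\operatorname{Cov}S|\le4\sqrt{\ell/N}. \tag{3.4}$$

*Then*

$$W\big(v(\sqrt NH_0+S),\,v(\sqrt NH_0+Z)\big)\le C\beta_N(H_0).$$

*Proof.* The two parts of the lemma together give

$$|\mathbb EF(S)-\mathbb EF(Z)|\le CL\sqrt{\ell/N}. \tag{3.5}$$

Take $F(s)=\Phi(\sqrt NH_0+s)$, with $\Phi$ as in (3.3). Using $L=8\sqrt r/\eta$, we find that the distance is at most $2\eta\ell+C\sqrt{r\ell/N}/\eta$. The choice $\eta=(r/(N\ell))^{1/4}$ proves the first bound in $\beta_N$.

For the second bound put $\vartheta=\theta_N(H_0)+N^{-1/2}$. Every entry of $S$ or $Z$ exceeds $u$ in absolute value with probability at most $2e^{-u^2/2}$; for $S$ this is Hoeffding's inequality. If $\vartheta>1$, the trivial bound $\mathbb E|S|+\mathbb E|Z|\le C\sqrt\ell$ is enough. Suppose then that $\vartheta\le1$, and take $\eta=\vartheta^{1/3}$. By (2.2),

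$$\nu\big((\sqrt NH_0+s)_{pq}/\eta\big)\le\frac2{\eta^2}\big(N\theta_N(H_0)^2+|s|^2\big). \tag{3.6}$$

Let $R=\sqrt{2\ell}$. Choose a smooth function $\chi$ which is the identity on $[-R,R]$ and satisfies $|\chi|\le2R$, $0\le\chi'\le1$ and $|\chi''|\le C$. We apply it to matrices entry by entry. Then

$$\mathbb E|S-\chi(S)|\le2mn\int_R^\infty e^{-u^2/2}\,du\le1/N,$$

and the same holds for $Z$. By (3.3) and (3.6), the function $F\circ\chi$ satisfies the hypotheses of the lemma with

$$L=C\big(\sqrt N\,\theta_N(H_0)+R\big)/\eta^2\le C\sqrt{N\ell}\,\vartheta/\eta^2.$$

We apply (3.5) to $F\circ\chi$. The distance is then at most

$$2\eta\ell+2/N+C\ell\vartheta/\eta^2\le C\ell\vartheta^{1/3}.\qquad\square$$

## 4 Application to random linear programs

The program (1.3) can be written as

$$\mu(A,b,c)=\max_{x\ge0,\ \|x\|_1\le1}\ \min_{\|y\|_1\le1}\{c'x+y'(b-Ax)\}. \tag{4.1}$$

Add to $A$ a zero column with cost 0. Then (4.1) is the value of the $2m\times(n+1)$ game $H$ with entries

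$$h_{(i,\pm),k}=c_k\pm(b_i-a_{ik}).$$

Let $H_0$ be the game belonging to $\omega_0$. Up to a matrix of rank at most 2, it consists of the blocks $-A_0$ and $A_0$ and a zero column. The weighted singular values of this block matrix are at most those of $A_0$, if the weights of the rows $(i,+)$ and $(i,-)$ are added together and the column weights are renormalized. By (2.2),

$$\theta_N(H_0/3)^2\le\theta_N(A_0)^2+2/N.$$

Each entry of $H/3$ is a linear combination of the data whose coefficients have absolute sum at most 1. Theorem 2 thus applies to $H/3$ and gives

$$\sqrt N\,W\big(\mu(\omega),\,\mu(\omega_0+Z/\sqrt N)\big)\le C\beta_N(A_0). \tag{4.2}$$

Here $Z$ is any centered normal data array with variances at most 1 which satisfies (3.4) for $S=\sqrt N(\omega-\omega_0)$.

**THEOREM 3** *For every matrix $A_0$ we have $\mathcal E_N(A_0)\le C\beta_N(A_0)$. If $|A_0|=1$, then*

$$\frac{\theta_N(A_0)^3}{1000\sqrt\ell}\le\mathcal E_N(A_0)\le C\ell\,\theta_N(A_0)^{1/3}.$$

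*The lower bound holds already for identically distributed observations in which only the right-hand side is random.*

*Proof.* The first statement is (4.2) with $\operatorname{Cov}Z=\operatorname{Cov}S$. Let $|A_0|=1$ and write $\theta=\theta_N(A_0)$. We have $\theta\le1$, because $\sum s_j^2\le1$ in (1.4). Concentrating $p$ and $q$ on an entry of absolute value 1 shows that $\theta\ge N^{-1/2}$. The upper bound follows.

For the lower bound we sample columns, as in the empirical method of MAUREY [16]. A sample mean of columns stays in their convex hull, and we shall show that its normal counterpart does not.

Fix $q\in\Delta_n$, $0<\lambda\le\frac12$ and $\kappa>0$. Let $A=A_0$ and $c=-\kappa\mathbf 1$. Each observation of the right-hand side is one half of the $k$th column of $A_0$ with probability $\lambda q_k$, and is 0 with probability $1-\lambda$. The centered observations have entries in $[-1,1]$. We have $b=A_0w$, where

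$$w\ge0,\qquad\|w\|_1\le\tfrac12,\qquad\mathbb E\|w\|_1=\lambda/2.$$

Choosing $x=w$ in (1.3) gives $\mu(\omega)\ge-\kappa\|w\|_1$.

In the normal model $\tilde b=A_0\tilde w$, where $\tilde w$ is normal with covariance $(\lambda D_q-\lambda^2qq')/(4N)$. Since $D_q-qq'$ is positive semidefinite, we may write

$$\tilde w=\sqrt{\lambda/(8N)}\,D_q^{1/2}g+w^*,$$

with $g$ standard normal and $w^*$ independent of $g$. For any $y$ with $\|y\|_1\le1$, the choice of $-y$ in (4.1) shows that

$$\mu(\tilde\omega)\le-y'\tilde b+(|A_0'y|-\kappa)_+. \tag{4.3}$$

If $y$ is an odd function of $g$, then $\mathbb E\,y'A_0w^*=0$. Comparing the expectations of the two optima, we obtain

$$\mathcal E_N(A_0)\ge\sqrt{\lambda/8}\ \mathbb E\,y'A_0D_q^{1/2}g-\tfrac12\sqrt N\kappa\lambda-\sqrt N\,\mathbb E(|A_0'y|-\kappa)_+. \tag{4.4}$$

Now let $p,q$ attain the maximum in (1.4), and let $(A_0)_{pq}=\sum s_ju_jz_j'$ be a singular value decomposition. Put

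$$t_j=\min(1,\sqrt Ns_j),\qquad\rho^2=\sum t_j^2=N\theta^2,\qquad\zeta=\sum t_j(z_j'g)u_j,$$

and choose

$$y=\frac{D_p^{1/2}\zeta}{\max(\|\zeta\|_2,\rho)}.$$

This is an odd function of $g$, and $\|y\|_1\le1$ by the Cauchy–Schwarz inequality. As $s_j\ge t_j/\sqrt N$,

$$\zeta'(A_0)_{pq}\,g=\sum t_js_j(z_j'g)^2\ge\|\zeta\|_2^2/\sqrt N.$$

We have $\mathbb E\|\zeta\|_2^2=\rho^2$ and $\mathbb E\|\zeta\|_2^4\le3\rho^4$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbb E\frac{\|\zeta\|_2^2}{\max(\|\zeta\|_2,\rho)}\ge\frac{\rho^4}{\mathbb E\big[\|\zeta\|_2^2\max(\|\zeta\|_2,\rho)\big]}\ge\frac\rho{\sqrt6}.$$

The first expectation in (4.4) is therefore at least $\theta/\sqrt6$.

Each component of $A_0'D_p^{1/2}\zeta$ is centered normal with variance at most 1, because $t_j\le1$ and $|A_0|=1$. With $R=5\sqrt\ell$ and $\kappa=R/\rho$, the last expectation in (4.4) is thus at most $2ne^{-R^2/2}/\rho$. Consequently

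$$\mathcal E_N(A_0)\ge\frac{\sqrt\lambda\,\theta}7-\frac{R\lambda}{2\theta}-\frac{2n}\theta e^{-R^2/2}.$$

Choose $\sqrt\lambda=\theta^2/(7R)$. The first two terms add up to $\theta^3/(98R)$. The third is at most half of this, since $\theta^4\ge N^{-2}$ and $e^{-R^2/2}=(3mnN)^{-25/2}$. We are left with $\theta^3/(980\sqrt\ell)$. $\square$

In particular, consider a sequence of matrices with $|A_0|=1$ and $\log(mn)=N^{o(1)}$. Then $\mathcal E_N(A_0)$ decreases at least like some negative power of $N$ if and only if $\theta_N(A_0)$ does.

The characteristic $\theta_N$ is easy to estimate in the following two cases.

(a) If $A_0$ differs by at most $\delta$ in each entry from a matrix of rank $k$, then (2.1) gives $\theta_N^2\le k/N+\delta^2$.

(b) Suppose that $|A_0|\le1$ and each column has at most $k\ge1$ nonzero entries. Then

$$\sum s_j\le\|D_p^{1/2}\|_2\,\|A_0D_q^{1/2}\|_2\le\sqrt k,\qquad\min(1/N,s_j^2)\le s_j/\sqrt N.$$

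Hence $\theta_N^2\le\sqrt{k/N}$ and $\mathcal E_N(A_0)\le C\ell(k/N)^{1/12}$. The same holds with rows in place of columns.

In both cases the condition concerns only the expectation. The disturbances may affect every entry.

**THEOREM 4** *The inequalities (1.6) hold for all $m,n,N$. If $N\le r/20$, there is an admissible example with $|A_0|=1$ in which the distribution functions of $\mu(\omega)$ and $\mu(\tilde\omega)$ differ at some point by at least $1-C/r$.*

*Proof.* The upper bound is contained in Theorem 3. Let $h$ be the power of 2 with $r/2<h\le r$, and let $\Gamma$ be the Sylvester–Hadamard matrix of order $h$. It is symmetric, has entries $\pm1$, and satisfies $\Gamma^2=hI$. Let $A_0$ be $\Gamma$ bordered by zeros; we omit the added coordinates from the notation.

In the construction of the preceding proof take $q$ uniform on the $h$ columns of $\Gamma$, and

$$\kappa=h^{-1/2},\qquad y=h^{-3/2}\,\Gamma\operatorname{sign}g.$$

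Then $\|y\|_1\le\sqrt h\|y\|_2=1$, $|A_0'y|=\kappa$, and $y'A_0D_q^{1/2}g=\|g\|_1/h$. By (4.4),

$$\mathcal E_N(A_0)\ge\frac{\sqrt\lambda}{2\sqrt\pi}-\frac\lambda2\sqrt{N/h}.$$

For $\lambda=\min(1,h/N)/(4\pi)$ this is at least $\min(1,\sqrt{h/N})/(8\pi)$, which proves (1.6).

For the last statement take $\lambda=\frac12$. Then $\mu(\omega)\ge-\kappa/2$ always. On the other hand, (4.3) with $y=h^{-3/2}\Gamma\operatorname{sign}\tilde w$ gives $\mu(\tilde\omega)\le-\kappa\|\tilde w\|_1$. Every component of $\tilde w$ has variance at least $1/(16Nh)$, so

$$\mathbb E\|\tilde w\|_1\ge0.19\sqrt{h/N}.$$

The covariance of $\tilde w$ has operator norm at most $1/(8Nh)$. By the Gaussian Poincaré inequality, $\operatorname{Var}\|\tilde w\|_1\le1/(8N)$. Since $h\ge10N$, we have $\frac12\le0.16\sqrt{h/N}$. Chebyshev's inequality now gives $\mathbb P(\|\tilde w\|_1\le\frac12)\le C/h$. $\square$

The same matrix shows that the power of $r$ in Theorem 1 is best possible. The covariances $\Sigma_\pm=I\pm\Gamma/\sqrt h$ differ by $2/\sqrt h$ in the norm $|\cdot|$, and their ranges are orthogonal. Take $A=u(\Sigma_+,-\Sigma_+)$ and $c=0$. As $u\to\infty$, $-\mu$ tends to the $|\cdot|$-distance of $b$ from the range of $\Sigma_+$. For centered normal $b$ with covariance $\Sigma_+$ this distance is 0. For covariance $\Sigma_-$ it is at least $\|b\|_2/\sqrt h$, whose expectation is at least $1/\sqrt3$.

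We now return to the program (1.1), putting $\mu^*=-\infty$ if it is infeasible and $\mu^*=+\infty$ if it is unbounded.

**COROLLARY** *Let $R_1,R_2\ge1$. Suppose that, for each of $\omega$ and $\tilde\omega$, the program (1.1) has primal and dual optimal solutions with $\|x\|_1\le R_1$ and $\|y\|_1\le R_2$, with probability at least $1-\delta$. Then for all real $u$ and all $\epsilon>0$,*

$$\mathbb P\big(\mu^*(\omega)\le u\big)\le\mathbb P\Big(\mu^*(\tilde\omega)\le u+\frac{\epsilon R_1R_2}{\sqrt N}\Big)+\frac{C\beta_N(A_0)}\epsilon+2\delta,$$

*and the same holds with $\omega$ and $\tilde\omega$ interchanged.*

*Proof.* Such optimal solutions form a saddle point of the Lagrangian, also when it is restricted to the two balls. When they exist, therefore,

$$\mu^*(A,b,c)=R_1R_2\,\mu(A,b/R_1,c/R_2).$$

The rescaled observations are again admissible. A test function which falls linearly from 1 to 0 on $[u,u+\epsilon]$ shows that

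$$\mathbb P(\xi\le u)\le\mathbb P(\zeta\le u+\epsilon)+W(\xi,\zeta)/\epsilon \tag{4.5}$$

for any random variables $\xi,\zeta$. It remains to apply Theorem 3. $\square$

Finally, suppose that $\omega_0$ and the covariances are unknown, and that the observations $\omega_0+X_t$ are identically distributed. Let $\hat\Sigma$ be their sample covariance, with divisor $N$. Given the sample, let $\hat Z$ be centered normal with covariance $\hat\Sigma$.

Fix $0<\alpha<1$. Let $q^+$ be the smallest and $q^-$ the largest number such that, conditionally on the sample, the variable

$$\mu(\omega_1+\hat Z/\sqrt N)-\mu(\omega_1) \tag{4.6}$$

exceeds $q^+$ with probability at most $\alpha/2$ and falls below $q^-$ with probability at most $\alpha/2$, for every $\omega_1$ with $|\omega_1-\omega|\le\sqrt{2\ell/N}$. Taking the worst case over a preliminary confidence set is the device of BERGER and BOOS [2].

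**THEOREM 5** *For every $\omega_0$ and every $\epsilon>0$,*

$$\mathbb P\Big(\mu(\omega)-q^+-\frac\epsilon{\sqrt N}\le\mu(\omega_0)\le\mu(\omega)-q^-+\frac\epsilon{\sqrt N}\Big)\ge1-\alpha-\frac{C\beta_N(A_0)}\epsilon-\frac4N.$$

*Proof.* There are at most $3mn$ data. We apply Hoeffding's inequality to them and to their pairwise products. With probability at least $1-4/N$,

$$|\omega-\omega_0|\le\sqrt{2\ell/N},\qquad|\hat\Sigma-\operatorname{Cov}X_1|\le4\sqrt{\ell/N}.$$

Call this event $\Omega$. The diagonal entries of $\hat\Sigma$ are always at most 1. On $\Omega$ we may therefore take $\omega_1=\omega_0$ in (4.6) and $Z=\hat Z$ in (4.2).

Let $G(u)=\mathbb P(\mu(\omega)-\mu(\omega_0)>u)$, a nonrandom function. By (4.2) and (4.5), on $\Omega$,

$$G(q^++\epsilon/\sqrt N)\le\alpha_1,\qquad\alpha_1=\frac\alpha2+\frac{C\beta_N(A_0)}\epsilon.$$

We may suppose that $\alpha_1<1$. Then on $\Omega$ the number $q^++\epsilon/\sqrt N$ is at least the nonrandom number $u_1=\min\{u:G(u)\le\alpha_1\}$. Hence the probability that $\Omega$ occurs and the lower confidence limit fails is at most $G(u_1)\le\alpha_1$. The upper limit is treated in the same way. $\square$

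Suppose that the program and the distribution of the observations are fixed, and that $\mu$ is continuously differentiable near $\omega_0$. With $\epsilon=\sqrt{\beta_N(A_0)}$, these limits then agree asymptotically with the normal limits obtained from the linear term, as in [17]. By Theorem 5 they keep their asymptotic level also when the program is degenerate and its size grows, provided that $\beta_N(A_0)\to0$. For this it is enough that $N$ be large compared with $\min(m,n)\log^3(mnN)$. We do not give an efficient method for computing $q^+$ and $q^-$.

## References

[1] BABBAR, M. M. (1955). Distributions of solutions of a set of linear equations (with an application to linear programming). *J. Amer. Statist. Assoc.*, **50**, 854–869.

[2] BERGER, R. L. and D. D. BOOS (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.*, **89**, 1012–1016.

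[3] BUDANOVA, S. and E. MBAKOP (2026). Inference on linear programs via feasibility testing. arXiv:2610.25453.

[4] CHATTERJEE, S. (2005). An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[5] CHERNOZHUKOV, V., D. CHETVERIKOV and K. KATO (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, **41**, 2786–2819.

[6] CHERNOZHUKOV, V., D. CHETVERIKOV, K. KATO and Y. KOIKE (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

[7] COSSON, R. and L. MASSOULIÉ (2026). The value of random zero-sum games. arXiv:2601.07759.

[8] ELDAN, R., D. MIKULINCER and A. ZHAI (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, **48**, 2494–2524.

[9] FANG, X. and Y. KOIKE (2021). High-dimensional central limit theorems by Stein's method. *Ann. Appl. Probab.*, **31**, 1660–1686.

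[10] FANG, Z., A. SANTOS, A. M. SHAIKH and A. TORGOVITSKY (2023). Inference for large-scale linear systems with known coefficients. *Econometrica*, **91**, 299–327.

[11] KLATT, M., A. MUNK and Y. ZEMEL (2022). Limit laws for empirical optimal solutions in random linear programs. *Ann. Oper. Res.*, **315**, 251–278.

[12] LEE, T., A. SHRAIBMAN and R. ŠPALEK (2008). A direct product theorem for discrepancy. *Proc. 23rd IEEE Conference on Computational Complexity*, 71–80.

[13] MALLORY, M. E., K. H. HUANG and M. AUSTERN (2025). Universality of high-dimensional logistic regression and a novel CGMT under dependence with applications to data augmentation. arXiv:2502.15752.

[14] NESTEROV, YU. (2005). Smooth minimization of non-smooth functions. *Math. Program.*, **103**, 127–152.

[15] PECCATI, G. and N. TURCHI (2023). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Process. Appl.*, **158**, 315–341.

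[16] PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5, École Polytechnique, Palaiseau.

[17] PRÉKOPA, A. (1966). On the probability distribution of the optimum of a random linear program. *SIAM J. Control*, **4**, 211–222.

[18] SHAPIRO, A. (1991). Asymptotic analysis of stochastic programs. *Ann. Oper. Res.*, **30**, 169–186.

[19] TINTNER, G. (1955). Stochastic linear programming with applications to agricultural economics. *Second Symposium on Linear Programming*, vol. 1, National Bureau of Standards, Washington, D.C., 197–227.
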